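\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{On the Price of Job-Monotonicity\\ in Scheduling with Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A scheduling algorithm is \emph{job-monotone} if shortening some jobs never makes any job finish later. For independent jobs on $m$ identical machines, List Scheduling is job-monotone and approximates the makespan within a factor of $2-1/m$. This paper proves that, when jobs may have dependencies, every job-monotone algorithm has approximation ratio at least $\sqrt{m}/10$. The algorithm may know all processing-times in advance, use unlimited computation, leave machines idle, and preempt and migrate jobs. It may also be randomized, provided that it is job-monotone for every outcome of its coins. For deterministic algorithms, no constant ratio is possible even when the dependencies form an out-forest, whereas for in-forests the ratio $2-1/m$ is attainable.
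\end{abstract}

\section{Introduction}

An instance of \emph{scheduling with dependencies} consists of a finite set of jobs with a partial order $\prec$, called the \emph{dependency graph} $G$, and a vector $\bx$ of positive processing-times, or \emph{lengths}. The jobs are to be processed on $m\geq 2$ identical machines. If $i\prec j$, then $j$ cannot start before $i$ is complete. The goal is to minimize the \emph{makespan}, which is the time at which the last job is complete.

Let $W$ be the total length of the jobs, and $D$ the largest total length of a chain in $G$. Let $\OPT$ be the smallest makespan of a non-preemptive schedule. Clearly $\OPT\geq\max(W/m,D)$. Call a non-preemptive schedule \emph{greedy} if it never leaves a machine idle while some job is ready. \emph{List Scheduling} (LS) builds a greedy schedule, choosing among the ready jobs according to a fixed list. \citet{graham1966bounds,graham1969bounds} proved that every greedy schedule has makespan at most
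\begin{align}
\label{eq:graham}
F(\bx) := \frac{W}{m}+\Big(1-\frac1m\Big)D \;\leq\; \Big(2-\frac1m\Big)\OPT .
\end{align}
He also showed that LS has \emph{anomalies}: shorter jobs can lead to a longer schedule. \citet{segalhalevi2021monotonicity} proved that these anomalies disappear when there are no dependencies.

When there are dependencies, are anomalies a defect of LS, or does every good algorithm have them? If one looks only at the makespan, there is a cheap way out: postpone the whole LS schedule so that it ends exactly at time $F(\bx)$. But this only hides the anomalies. A job with a deadline of its own can be harmed even when the makespan does not change.

\begin{example}[An anomaly that the makespan does not show]
There are $m=2$ machines and five jobs, listed in the order $a,b,c,u,v$. The dependencies are $a\prec b$, $a\prec c$ and $u\prec v$. The lengths are $2,4,4,1,1$. LS starts $a$ and $u$ at time $0$, job $v$ at time $1$, and $b$ and $c$ at time $2$. Job $v$ is complete at time $2$, and the makespan is $6$.

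Now shorten $a$ from $2$ to $1$. At time $1$, jobs $b$ and $c$ take both machines. The makespan is still $6$, but $v$ is complete only at time $6$.
\qed
\end{example}

To rule out such behavior, monotonicity should be required of every job. Write $C_j(\bx)$ for the completion time of job $j$ in the schedule that an algorithm returns for the lengths $\bx$. Write $\bx\geqq\by$ if $x_j\geq y_j$ for all $j$.

\begin{definition}
An algorithm is \emph{job-monotone} if, for every dependency graph and all length vectors $\bx\geqq\by$, every job $j$ satisfies $C_j(\by)\leq C_j(\bx)$. It is \emph{$(1+\epsilon)$-job-monotone} if the weaker inequality $C_j(\by)\leq(1+\epsilon)\,C_j(\bx)$ always holds.
\end{definition}

Job-monotonicity is what allows all deadlines to be verified by testing only the worst-case lengths. Without dependencies, LS has this property. Indeed, it starts each job at the smallest load left by the previous jobs, and this load is monotone by Lemma 1 of \citet{segalhalevi2021monotonicity}. With dependencies, one can run the jobs one at a time in a fixed order. This is job-monotone, but its approximation ratio is $m$.

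This paper proves that no algorithm combines job-monotonicity with a constant approximation ratio. Here an \emph{algorithm} is an arbitrary function from instances to schedules. It sees all the lengths, its running time is not restricted, and it may leave machines idle. It may also preempt and migrate jobs. So a \emph{schedule} gives each job $j$ a finite union of time intervals of total length $x_j$, such that the dependencies are respected and at most $m$ jobs are processed at any time. A \emph{randomized} algorithm is a distribution over such functions. It is called job-monotone, or $(1+\epsilon)$-job-monotone, if each of these functions is, and it is evaluated by its expected makespan.

\begin{theorem}
\label{thm:main}
For every $m\geq2$ and $\delta>0$ there is a dependency graph with the following property. For every job-monotone algorithm, possibly randomized, there are lengths with $D\leq\delta W$ for which the expected makespan is at least
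\begin{align*}
\frac{W}{10\sqrt m}.
\end{align*}
Consequently, every job-monotone algorithm has approximation ratio at least $\sqrt m/10$.
\end{theorem}

On these instances, with $\delta$ small, LS is almost $m$ times faster than a single machine, while the job-monotone algorithm is at most $10\sqrt m$ times faster. Thus, to stay within a constant factor of the optimum on $k$ machines, a job-monotone algorithm needs $\Omega(k^2)$ machines.

The obstacle remains when tiny anomalies are tolerated.

\begin{theorem}
\label{thm:approx}
Let $L$ be an integer with $2\leq L\leq\sqrt m$, and let $0\leq\epsilon\leq L^{-(L+1)}$. Every $(1+\epsilon)$-job-monotone algorithm, possibly randomized, has approximation ratio at least $L/350$.
\end{theorem}

For small $\epsilon>0$ this gives a ratio of $\Omega\big(\min\{\sqrt m,\ \log(1/\epsilon)/\log\log(1/\epsilon)\}\big)$.

Very simple dependencies already exclude a constant ratio. A dependency graph is an \emph{out-forest} if every job has at most one immediate predecessor. It is an \emph{in-forest} if every job has at most one immediate successor.

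\begin{theorem}
\label{thm:out}
Let $L\geq1$ be an integer with $(2L)^L\leq m$. Every deterministic job-monotone algorithm for out-forests has approximation ratio at least $L/40$. Hence its ratio is $\Omega(\log m/\log\log m)$.
\end{theorem}

Two elementary positive results mark the limits of these theorems. The first shows that the direction of the forest matters. The second shows that the monotonicity requirement cannot be relaxed much.

\begin{proposition}
\label{prop:in}
For in-forests, there is a non-preemptive job-monotone algorithm with approximation ratio at most $2-1/m$.
\end{proposition}

\begin{proposition}
\label{prop:pad}
For arbitrary dependency graphs, there are non-preemptive algorithms, which use idle time, with the following guarantees.

(a) The makespan is monotone in the lengths, and the approximation ratio is at most $2-1/m$.

(b) For a given $\epsilon>0$, the algorithm is $(1+\epsilon)$-job-monotone, and the approximation ratio is at most $(2-1/m)(1+1/\epsilon)$.
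\end{proposition}

The idea of the lower bounds is to make the algorithm pay for the same work many times. The lengths are increased in stages, while a \emph{cursor} moves forward along the time axis. The cursor passes at most $m$ units of work per unit of time. After it has passed a group of jobs, a job on which they depend is lengthened, which throws the group ahead of the cursor again. By monotonicity, the group cannot slip back into the time it has vacated, so it must be passed once more. Doing this at $L$ different scales makes the useful work count about $L$ times. Each scale costs about one machine's worth of added work. The speedup is therefore $O(m/L+L)$, and the best choice is $L\approx\sqrt m$.

Theorem \ref{thm:main} does not determine the optimal ratio, which lies between $\sqrt m/10$ and $m$. The hard instances are very large, and the constants have not been optimized.

\textbf{Section \ref{sec:job-mon}} contains the proofs. \textbf{Section \ref{sec:related}} compares the results with earlier work on removing anomalies.

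\section{Job Monotonicity}
\label{sec:job-mon}

Each lower bound uses one fixed dependency graph $G$, with $n$ jobs, and a sequence of length vectors $\bx^0\leqq\bx^1\leqq\cdots\leqq\bx^H$. The graph is built from two kinds of elements, using an integer parameter $Q>H$.
\begin{itemize}
\item A \emph{task} is a chain of $Q$ jobs, all of which have the same relations to the jobs outside the chain. When the task is \emph{active}, each of its jobs has length $1/Q$, so the task has length $1$.
\item A \emph{delay} is a single job. When it is active, its length is at least $1$.
\end{itemize}
The jobs of inactive elements have length $\min(1/Q,1/n)$, so their total length is at most $1$. An active element stays active in all later vectors. Tasks are split into $Q$ pieces only to handle preemption, and it is helpful to picture a task as one job of length $1$.

Let $\sigma_d$ be a schedule for $(G,\bx^d)$. The sequence $\sigma_0,\ldots,\sigma_H$ is called \emph{monotone} if the completion time of every job is weakly increasing along it. The outputs of a deterministic job-monotone algorithm form such a sequence.

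\begin{definition}
Let $0\leq t_0\leq t_1\leq\cdots\leq t_H$ be real numbers, called the \emph{cursor positions}. A \emph{crossing} is a triple $(u,d,f)$, where $0\leq d<f\leq H$ and $u$ is a task that is active in $\bx^d$, such that:
\begin{itemize}
\item in $\sigma_d$, task $u$ is not processed before time $t_d$;
\item in $\sigma_{f-1}$, task $u$ is complete by time $t_f$.
\end{itemize}
Two crossings $(u,d,f)$ and $(u',d',f')$ are \emph{disjoint} if $u\neq u'$, or $f\leq d'$, or $f'\leq d$.
\end{definition}

\begin{lemma}
\label{lem:cursor}
If $\sigma_0,\ldots,\sigma_H$ is monotone and there are $N$ pairwise disjoint crossings, then $m\,t_H\geq(1-H/Q)\,N$.
\end{lemma}

\begin{proof}
For a task $u$ that is active in $\bx^i$, let $p_i(u,t)$ be the amount of processing that $u$ receives up to time $t$ in $\sigma_i$. Every job of $u$ that is complete by time $t$ in $\sigma_{i+1}$ is also complete by time $t$ in $\sigma_i$. Since $u$ is a chain, at most one of its jobs is partly processed at time $t$. Hence
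\begin{align}
\label{eq:progress}
p_{i+1}(u,t)\leq p_i(u,t)+1/Q .
\end{align}
For $0\leq i<H$, define $g_i(u):=p_i(u,t_{i+1})-p_i(u,t_i)\geq0$. There are $m$ machines, so $\sum_u g_i(u)\leq m(t_{i+1}-t_i)$. Therefore the sum of all the terms $g_i(u)$ is at most $m\,t_H$.

If $(u,d,f)$ is a crossing, then by \eqref{eq:progress},
\begin{align*}
\sum_{i=d}^{f-1}g_i(u)
&=p_{f-1}(u,t_f)-p_d(u,t_d)+\sum_{i=d+1}^{f-1}\big[p_{i-1}(u,t_i)-p_i(u,t_i)\big]\\
&\geq 1-0-H/Q .
\end{align*}
Disjoint crossings use disjoint sets of terms, and the claim follows.
\end{proof}

\subsection{General Dependencies}

Theorems \ref{thm:main} and \ref{thm:approx} are both derived from the next lemma.

\begin{lemma}
\label{lem:main}
Let $m\geq2$, $L\geq1$, $R\geq2$ and $\mu\geq L$ be integers. Put $H:=R^{L+1}$ and $\theta:=1-1/R$. There are a dependency graph $G$ and a random sequence $\bx^0\leqq\cdots\leqq\bx^H$, with finitely many outcomes, that have the following properties.

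(a) In every outcome, $\bx^H$ satisfies $\mu H\leq W\leq(\mu+LR)H$ and $D\leq2H$.

(b) Let each $\sigma_d$ be a schedule for $(G,\bx^d)$ on $m$ machines that is determined by $\bx^0,\ldots,\bx^d$. Suppose that $\sigma_0,\ldots,\sigma_H$ is monotone in every outcome. Then the makespan $T$ of $\sigma_H$ satisfies
\begin{align*}
\E[T]\;\geq\;\frac{\theta^2(\mu-L)\,L\,H}{2\,(m+\mu L/R)} .
\end{align*}
\end{lemma}

\begin{proof}
The proof has five steps. The first describes a random process that builds a partial order. The second places all outcomes of this process inside one graph. The third proves (a), and the last two prove (b).

\medskip
\textbf{Step 1: The random process.}
Suppose $A$ and $B$ are subsets of a partial order, and every element of $A$ precedes every element of $B$. To \emph{insert} a new element $z$ after $A$ and before $B$ means to declare that
\begin{align*}
u\prec z &\iff u\preceq a \text{ for some } a\in A,\\
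z\prec u &\iff b\preceq u \text{ for some } b\in B.
\end{align*}
The result is a partial order, and the relations among the old elements do not change.

The process starts with the empty order. Its elements are tasks and delays. Some tasks are marked as \emph{pivots}, and a pivot remains a pivot. Let $V_d$ be the set of pivots marked in stages $1,\ldots,d$, with $V_0=\emptyset$. The numbers $\ell\in\{0,\ldots,L-1\}$ are called \emph{levels}. Each stage $d=1,\ldots,H$ has three parts, performed in this order.
\begin{enumerate}
\item \emph{Sampling.} For every level $\ell$ with $e:=d-R^{\ell+1}\geq1$, choose a task uniformly at random among the tasks of batch $B_e$ that are not yet pivots. Mark it as a pivot.
\item \emph{New batch.} Insert $\mu$ new tasks, each after $V_d$ and before the empty set. They form the \emph{batch} $B_d$.
\item \emph{Pushing.} For every level $\ell$ such that $s:=R^\ell$ divides $d$ and $d\geq2s$, insert one delay of length $Rs$. Insert it after $V_{d-2s}$, and before all the non-pivot tasks in the batches $B_e$ with $d-2s<e\leq d-s$. This operation is called the \emph{push} $(\ell,d)$.
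\end{enumerate}
Each batch is sampled at most $L\leq\mu$ times, so part 1 is always possible. The insertion in part 3 is legal, because the tasks of $B_e$ come after $V_e\supseteq V_{d-2s}$.

For a batch $B_e$ and a level $\ell$, let $d(e,\ell)$ be the unique multiple of $R^\ell$ in the interval $[e+R^\ell,\,e+2R^\ell)$. Let $f(e,\ell):=e+R^{\ell+1}$. At level $\ell$, the batch is pushed in stage $d(e,\ell)$ and sampled in stage $f(e,\ell)$, provided that these stages exist. Since $R\geq2$,
\begin{align}
\label{eq:order}
e<d(e,0)<f(e,0)\leq d(e,1)<f(e,1)\leq d(e,2)<\cdots .
\end{align}

\medskip
\textbf{Step 2: One graph for all outcomes.}
A \emph{$d$-history} is a possible list of the random choices made in stages $1,\ldots,d$. Build one large partial order as follows. For $d=1,\ldots,H$, go over all $d$-histories in turn. For each of them, perform the insertions of stage $d$ with fresh elements, taking the sets $A$ and $B$ among the elements created for this history and its prefixes.

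The elements created for any one history and its prefixes are ordered exactly as in Step 1. This follows by induction on the insertions. An insertion does not change old relations. Moreover, the relations between the new element and the elements of its own history depend only on $A$, on $B$, and on the order among these elements. In particular, all the insertions are legal.

Put $Q:=RH$, and replace every task by a chain of $Q$ jobs. The result is $G$. Now run the random process. In $\bx^d$, the active elements are those created for the realized $d$-history and its prefixes, and the active delays have the lengths given in Step 1. In $\bx^0$, no element is active. Note that $G$ is not random, and that $\bx^d$ is determined by the choices in stages $1,\ldots,d$. From now on, only the elements of the realized history are considered.

\medskip
\textbf{Step 3: Total length and longest chain.}
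The tasks have total length $\mu H$. At level $\ell$ there are $H/R^\ell-1$ delays, and their total length is at most $RH-2$. The inactive jobs add at most $1$. This proves the bounds on $W$.

The \emph{depth} of an element is the largest total length of a chain that ends with it, in the order of Step 1. A non-pivot task has no successors, and delays are inserted only before non-pivot tasks. Therefore the depth of a delay never changes, and the depth of a pivot never changes after it is marked.

We claim that a pivot marked in stage $f$ has depth at most $f$. The proof is by induction on $f$. Let the pivot be $u\in B_e$, with $f=f(e,\ell)$. The elements of $V_e$ have depth at most $e$. Sampling comes before pushing in each stage, so by \eqref{eq:order}, $u$ has been pushed only at levels $\ell'\leq\ell$. The delay of such a push $(\ell',d)$ was inserted after $V_{d-2R^{\ell'}}$, and $d-2R^{\ell'}\leq e-1$. Its depth is thus at most $e-1+R^{\ell'+1}$. Hence the depth of $u$ is at most
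\begin{align*}
1+\max\big(e,\ e-1+R^{\ell+1}\big)=f,
\end{align*}
as claimed.

The same calculation shows that every task and every delay has depth at most $H+R^L\leq 3H/2$. A chain in $G$ gains at most $1$ from inactive jobs. Since $H\geq4$, it follows that $D\leq2H$. This proves (a).

\medskip
\textbf{Step 4: The cursor and the good pairs.}
Let $t_0:=0$. For $d\geq1$, let $t_d$ be the latest completion time in $\sigma_{d-1}$ of a pivot in $V_d$, or $0$ if $V_d=\emptyset$. The sets $V_d$ increase and the sequence of schedules is monotone, so
\begin{align*}
0=t_0\leq t_1\leq\cdots\leq t_H\leq T .
\end{align*}

Consider a push $(\ell,d)$, and let $s=R^\ell$. Call the push \emph{successful} if
\begin{align*}
t_d-t_{d-2s}\leq Rs .
\end{align*}
In $\sigma_d$, its delay starts only after all of $V_{d-2s}$ is complete. By monotonicity, this is no earlier than $t_{d-2s}$. So if the push is successful, then the delay ends no earlier than $t_d$, and \emph{none of the pushed tasks is processed before time $t_d$ in $\sigma_d$}.

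Call a pair $(e,\ell)$ \emph{good} if $f(e,\ell)\leq H$ and the push $(\ell,d(e,\ell))$ is successful. Fix a level $\ell$. The intervals $[t_{d-2s},t_d)$ of its pushes cover each point of $[0,T)$ at most twice. Hence at most $2T/(Rs)$ of these pushes are unsuccessful. Each push involves $s$ batches. Also, $f(e,\ell)\leq H$ for every $e\leq H-R^L=\theta H$. So the total number $K$ of good pairs satisfies
\begin{align}
\label{eq:good}
K\geq L\,\big(\theta H-2T/R\big).
\end{align}

\medskip
\textbf{Step 5: Counting crossings.}
Fix a pair $(e,\ell)$ with $f:=f(e,\ell)\leq H$, and let $d:=d(e,\ell)$. Condition on the choices in stages $1,\ldots,f-1$. They determine the schedule $\sigma_{f-1}$. Since $d<f$, they also determine whether the pair is good. Suppose that it is.

Let $U$ be the set of non-pivot tasks in $B_e$ just before stage $f$. Then $|U|\geq\mu-L$. Every task in $U$ was pushed in stage $d$, so it is not processed before time $t_d$ in $\sigma_d$.

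In stage $f$, a uniformly random task $v\in U$ becomes a pivot, and $t_f$ is at least its completion time in $\sigma_{f-1}$. Hence every $u\in U$ that is complete no later than $v$ in $\sigma_{f-1}$ gives a crossing $(u,d,f)$. The expected number of such tasks is at least $|U|/2\geq(\mu-L)/2$.

By \eqref{eq:order}, the crossings obtained in this way from all the good pairs are pairwise disjoint. Their number $N$ satisfies $\E[N]\geq\frac{\mu-L}{2}\,\E[K]$. Since $1-H/Q=\theta$, Lemma \ref{lem:cursor} and \eqref{eq:good} give
\begin{align*}
m\,\E[T]\;\geq\;\theta\,\E[N]
&\;\geq\;\theta\cdot\frac{\mu-L}{2}\cdot L\Big(\theta H-\frac{2\,\E[T]}{R}\Big)\\
&\;\geq\;\frac{\theta^2(\mu-L)LH}{2}-\frac{\mu L}{R}\,\E[T].
\end{align*}
Rearranging proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $L:=\lceil\sqrt m\,\rceil$. Since $m\geq2$,
\begin{align*}
\frac mL+L=2\sqrt m+\frac{(L-\sqrt m)^2}{L}<2\sqrt m+\frac1{\sqrt m}\leq\frac52\sqrt m .
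\end{align*}
So there is an integer $R\geq\max(2,2/\delta)$ for which
\begin{align*}
\frac{\theta^3}{4\,(m/L+L)}\geq\frac1{10\sqrt m}.
\end{align*}
Apply Lemma \ref{lem:main} with $\mu:=LR$. By part (a), every outcome satisfies $W\leq2LRH$ and $D\leq 2W/R\leq\delta W$.

For a deterministic job-monotone algorithm, let $\sigma_d$ be its output on $\bx^d$. Since $\mu-L=\theta LR$, part (b) gives
\begin{align*}
\E[T]\;\geq\;\frac{\theta^3L^2RH}{2(m+L^2)}\;=\;\frac{\theta^3\cdot 2LRH}{4\,(m/L+L)}\;\geq\;\frac{2LRH}{10\sqrt m}.
\end{align*}
The random sequence does not depend on the algorithm. So for a randomized algorithm, the same bound holds after averaging over its coins. In either case, there is an outcome $\bx^H$ on which the expected makespan is at least $2LRH/(10\sqrt m)\geq W/(10\sqrt m)$.

By \eqref{eq:graham}, this instance has $\OPT\leq W/m+\delta W$. Letting $\delta\to0$ shows that the approximation ratio is at least $\sqrt m/10$.
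\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Apply Lemma \ref{lem:main} with $R:=L$ and $\mu:=m$, so that $\epsilon\leq1/H$. By part (a) and \eqref{eq:graham}, every outcome satisfies
\begin{align*}
\OPT\leq(m+L^2)H/m+2H\leq4H .
\end{align*}

Consider a deterministic $(1+\epsilon)$-job-monotone algorithm. Take its output on $\bx^d$ and stretch the time axis by the factor $(1+\epsilon)^d$. For each job $j$, keep only the last $x^d_j$ units of its processing. This gives a schedule $\sigma_d$ for $\bx^d$, with completion times $(1+\epsilon)^d\,C_j(\bx^d)$. The sequence $\sigma_0,\ldots,\sigma_H$ is monotone.

We have $\theta\geq1/2$ and $\mu-L\geq m-\sqrt m\geq m/2$. So part (b) gives
\begin{align*}
\E[T]\geq\frac{\frac14\cdot\frac m2\cdot LH}{4m}=\frac{LH}{32}.
\end{align*}
The makespan of the algorithm on $\bx^H$ is $T/(1+\epsilon)^H\geq T/2.72$. Averaging as in the previous proof, the approximation ratio of a deterministic or randomized algorithm is at least $L/(32\cdot2.72\cdot4)\geq L/350$.
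\end{proof}

\subsection{Out-Forests}

In the construction above, one delay pushes many batches that have different predecessors. This cannot be done in an out-forest. Instead, each small group of tasks gets a delay of its own, which allows only about $\log m/\log\log m$ levels.

\begin{proof}[Proof of Theorem \ref{thm:out}]
Put $R:=2L$, $H:=4m$ and $Q:=2H$. Note that $R^L\leq m$.

\medskip
\textbf{The graph.}
A \emph{bundle} consists of one delay and $m$ pairwise incomparable tasks that come after it. To \emph{attach} a bundle to a task $v$ means to make its delay an immediate successor of the last job of $v$. Start with one task, the \emph{root}. Attach $2H$ bundles to it, then attach $2H$ bundles to each of the new tasks, and so on for $H$ generations. The result $G$ is an out-tree.

\medskip
\textbf{The lengths.}
Fix a deterministic job-monotone algorithm, and let $\sigma_d$ be its output on $\bx^d$. In $\bx^0$, only the root is active. The \emph{depth} of an active task is the total length of the path from the root to this task, including both. Let $t_0:=0$. For $d=1,\ldots,H$, stage $d$ obtains $\bx^d$ from $\bx^{d-1}$ as follows.
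\begin{enumerate}
\item Among the active tasks of depth at most $d$, let $v_d$ be one that is completed last in $\sigma_{d-1}$. Let $t_d$ be its completion time. If $v_d$ is not the root, mark its bundle as \emph{frozen}.
\item Activate two inactive bundles attached to $v_d$, giving their delays length $1$. These bundles are \emph{born} in stage $d$.
\item For every $\ell\in\{0,\ldots,L-1\}$, and every unfrozen bundle that was born in stage $d-R^\ell$, raise the length of its delay to $R^{\ell+1}/2$.
\end{enumerate}
By induction on $d$, all the delays that precede $v_d$ belong to frozen bundles. So the depth of $v_d$ never changes after stage $d$. In particular, $v_d$ is a candidate in stage $d+1$, and monotonicity gives $t_d\leq t_{d+1}$. Also, $t_H$ is at most the makespan $T$ of $\sigma_H$.

There are $2H$ active bundles in $\bx^H$, and every delay has length at most $m/2$. Hence $W\leq3mH+2$ and $D\leq H+m/2+2$. By \eqref{eq:graham}, $\OPT\leq5H$.

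\medskip
\textbf{The crossings.}
Fix $\ell\in\{0,\ldots,L-1\}$ and put $s:=R^\ell$. Consider a bundle that is never frozen and is born in a stage $e\leq H-R^L$ such that
\begin{align}
\label{eq:success}
t_{e+s}-t_e\leq Rs/2 .
\end{align}
In $\sigma_{e+s}$, its delay starts no earlier than $t_e$ and has length $Rs/2$. So its tasks are not processed before time $t_{e+s}$.

In $\bx^{e+Rs-1}$, the delay still has length $Rs/2$. So the tasks have depth at most $e+Rs/2+1\leq e+Rs$, and they are candidates in stage $e+Rs$. They are therefore complete by time $t_{e+Rs}$ in $\sigma_{e+Rs-1}$.

Thus each of the $m$ tasks $u$ in the bundle gives a crossing $(u,\,e+s,\,e+Rs)$. Crossings obtained from different values of $\ell$ are disjoint.

Since $\sum_{e=1}^{H-s}(t_{e+s}-t_e)\leq sT$, inequality \eqref{eq:success} fails for at most $2T/R$ stages $e$. At most $H$ bundles are ever frozen. So for each $\ell$, the number of bundles as above is at least
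\begin{align*}
2\,\big(H-R^L-2T/R\big)-H\;\geq\;H/2-2T/L .
\end{align*}
In total there are at least $m(LH/2-2T)$ disjoint crossings. Lemma \ref{lem:cursor} gives $T\geq LH/4-T$. Hence $T\geq LH/8\geq(L/40)\,\OPT$.
\end{proof}

\subsection{In-Forests}

\begin{proof}[Proof of Proposition \ref{prop:in}]
List the jobs in post-order, so that each job and all its predecessors form a consecutive block that ends with this job. The list does not depend on the lengths. Call a job with no predecessors a \emph{source}. Define the start times in list order:
\begin{itemize}
\item A job that is not a source starts when its last predecessor is complete.
\item A source $j$ starts at the first time at which the unfinished jobs listed before $j$ do not include $m$ pairwise incomparable jobs.
\end{itemize}

\emph{Monotonicity.} Increase the lengths, and suppose that no job listed before $j$ is completed earlier as a result. Then at every time, the set of unfinished jobs listed before $j$ can only grow. So $j$ neither starts nor is completed earlier. Job-monotonicity follows by induction on the position in the list.

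\emph{Feasibility.} Suppose that $m+1$ jobs run at some time $t$. They are pairwise incomparable. Let $j$ be the last of them in the list, and let $j'\preceq j$ be a source. The other $m$ jobs are listed before the whole block of $j$, and hence before $j'$. They are all unfinished when $j'$ starts, which contradicts the rule.

\emph{Approximation.} Suppose that at time $t$ some job is ready but has not started. Let $j$ be the first such job in the list. It is a source, and $m$ pairwise incomparable unfinished jobs are listed before it. Each of them is equal to, or preceded by, an unfinished job whose predecessors are all complete. The $m$ jobs found in this way are distinct, since incomparable jobs in an in-forest have no common predecessor. They are listed before $j$, so by the choice of $j$ they are all running. Thus the schedule is greedy, and \eqref{eq:graham} applies.
\end{proof}

\subsection{Weaker Requirements}

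\begin{proof}[Proof of Proposition \ref{prop:pad}]
The function $F$ in \eqref{eq:graham} is weakly increasing in the lengths. For (a), postpone the LS schedule so that it ends exactly at time $F(\bx)$.

For (b), postpone the LS schedule by $F(\bx)/\epsilon$. All completion times then lie between $F(\bx)/\epsilon$ and $(1+1/\epsilon)F(\bx)$. This gives the approximation ratio. Moreover, for $\bx\geqq\by$,
\begin{align*}
C_j(\by)\leq(1+1/\epsilon)\,F(\by)\leq(1+\epsilon)\,F(\bx)/\epsilon\leq(1+\epsilon)\,C_j(\bx). &\qedhere
\end{align*}
\end{proof}

\section{Related Work: Removing Anomalies}
\label{sec:related}

In real-time systems, requirements close to job-monotonicity are known as \emph{stability} \citep{manacher1967production}, \emph{predictability} \citep{ha1994validating} and \emph{sustainability} \citep{baruah2006sustainable}. Anomaly-free schedulers for jobs with dependencies have been designed by restricting when, or in which order, jobs may start \citep{manacher1967production,voudouris2017timing,zhu2026timing}. Their guarantees compare the actual schedule with the schedule for the worst-case lengths. The present paper compares it with the optimal schedule for the actual lengths. Theorem \ref{thm:main} shows that, by this measure, a loss of $\Omega(\sqrt m)$ is shared by every method that achieves job-monotonicity.

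In stochastic scheduling, monotonicity has been studied for policies that learn the length of a job only when it is complete \citep{mohring1984stochastic}. The main monotone class is that of \emph{preselective} policies \citep{igelmund1983preselective}. The rule in Proposition \ref{prop:in} is a variant of the \emph{linear preselective} policies of \citet{mohring2000linear}. The lower bounds here do not restrict the information available to the algorithm. To the best of our knowledge, no super-constant lower bound was previously published for algorithms that know all the lengths and may leave machines idle.

Some ingredients of the proofs are familiar from other settings. Making all future work depend on a job that the algorithm finishes late is a standard device against algorithms that lack information; see \citet{agrawal2026trees} for a recent use. Here monotonicity takes the place of missing information, since a job that was once late must stay late. Forcing the same items to move at many scales is reminiscent of lower bounds for online labeling \citep{bulanek2012tight}. The treatment of randomized algorithms is the averaging argument of \citet{yao1977probabilistic}.

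Finally, \citet{krumke2008monotone} give a monotone algorithm for scheduling with dependencies on machines of different speeds. Their monotonicity concerns the work assigned to a machine as a function of its speed, and is a different property from the one studied here.

\section{Future Work}

Several questions remain open.

\paragraph{1.} What is the optimal ratio of a job-monotone algorithm? It is between $\sqrt m/10$ and $m$, and we do not know an algorithm with ratio $o(m)$. Lemma \ref{lem:main} uses monotonicity only along one increasing sequence of inputs, so it applies even to schedulers that remember their earlier outputs. Can a stronger bound be proved by comparing many such sequences?

\paragraph{2.} How does the optimal ratio depend on the number of jobs? The graph in Theorem \ref{thm:main} contains every outcome of the random process, and its size is at least doubly exponential in $\sqrt m$. Is a constant ratio possible when the number of jobs is polynomial in $m$? Is a ratio polylogarithmic in $m$ possible for out-forests of any size?

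\paragraph{3.} What is the exact cost of small anomalies? When $m$ is large, Theorem \ref{thm:approx} and Proposition \ref{prop:pad} place the optimal ratio of a $(1+\epsilon)$-job-monotone algorithm between $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ and $O(1/\epsilon)$.

\paragraph{4.} The lower bounds for randomized algorithms assume monotonicity for every outcome of the coins. Is a constant ratio possible if only the \emph{expected} completion time of each job must be monotone?

\begin{thebibliography}{}

\bibitem[Agrawal et~al., 2026]{agrawal2026trees}
Agrawal, K., Druzgal, O., Prabhu, M., and Zhao, J. (2026).
\newblock Non-clairvoyant scheduling is hard even for trees.
\newblock arXiv:2610.11006.

\bibitem[Baruah and Burns, 2006]{baruah2006sustainable}
Baruah, S. and Burns, A. (2006).
\newblock Sustainable scheduling analysis.
\newblock In {\em IEEE Real-Time Systems Symposium}, pages 159--168.

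\bibitem[Bul{\'a}nek et~al., 2012]{bulanek2012tight}
Bul{\'a}nek, J., Kouck{\'y}, M., and Saks, M. (2012).
\newblock Tight lower bounds for the online labeling problem.
\newblock In {\em ACM Symposium on Theory of Computing}.

\bibitem[Graham, 1966]{graham1966bounds}
Graham, R.~L. (1966).
\newblock Bounds for certain multiprocessing anomalies.
\newblock {\em Bell System Technical Journal}, 45(9):1563--1581.

\bibitem[Graham, 1969]{graham1969bounds}
Graham, R.~L. (1969).
\newblock Bounds on multiprocessing timing anomalies.
\newblock {\em SIAM Journal on Applied Mathematics}, 17(2):416--429.

\bibitem[Ha and Liu, 1994]{ha1994validating}
Ha, R. and Liu, J.~W.~S. (1994).
\newblock Validating timing constraints in multiprocessor and distributed real-time systems.
\newblock In {\em International Conference on Distributed Computing Systems}, pages 162--171.

\bibitem[Igelmund and Radermacher, 1983]{igelmund1983preselective}
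Igelmund, G. and Radermacher, F.~J. (1983).
\newblock Preselective strategies for the optimization of stochastic project networks under resource constraints.
\newblock {\em Networks}, 13(1):1--28.

\bibitem[Krumke et~al., 2008]{krumke2008monotone}
Krumke, S.~O., Schwahn, A., van Stee, R., and Westphal, S. (2008).
\newblock A monotone approximation algorithm for scheduling with precedence constraints.
\newblock {\em Operations Research Letters}, 36(2):247--249.

\bibitem[Manacher, 1967]{manacher1967production}
Manacher, G.~K. (1967).
\newblock Production and stabilization of real-time task schedules.
\newblock {\em Journal of the ACM}, 14(3):439--465.

\bibitem[M{\"o}hring et~al., 1984]{mohring1984stochastic}
M{\"o}hring, R.~H., Radermacher, F.~J., and Weiss, G. (1984).
\newblock Stochastic scheduling problems {I}: General strategies.
\newblock {\em Zeitschrift f{\"u}r Operations Research}, 28:193--260.

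\bibitem[M{\"o}hring and Stork, 2000]{mohring2000linear}
M{\"o}hring, R.~H. and Stork, F. (2000).
\newblock Linear preselective policies for stochastic project scheduling.
\newblock {\em Mathematical Methods of Operations Research}, 52:501--515.

\bibitem[Segal-Halevi, 2021]{segalhalevi2021monotonicity}
Segal-Halevi, E. (2021).
\newblock On monotonicity of number-partitioning algorithms.
\newblock arXiv:2110.08886.

\bibitem[Voudouris et~al., 2017]{voudouris2017timing}
Voudouris, P., Stenstr{\"o}m, P., and Pathan, R. (2017).
\newblock Timing-anomaly free dynamic scheduling of task-based parallel applications.
\newblock In {\em IEEE Real-Time and Embedded Technology and Applications Symposium}.

\bibitem[Yao, 1977]{yao1977probabilistic}
Yao, A.~C. (1977).
\newblock Probabilistic computations: Toward a unified measure of complexity.
\newblock In {\em IEEE Symposium on Foundations of Computer Science}, pages 222--227.

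\bibitem[Zhu et~al., 2026]{zhu2026timing}
Zhu, Y., Gao, Y., Gong, L., et~al. (2026).
\newblock A timing-anomaly free dynamic scheduling on heterogeneous systems.
\newblock arXiv:2601.20445.

\end{thebibliography}

\end{document}
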